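# Distribution-free rates for regression with responses in a bounded separable semi-metric space, and their failure for registered curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent and identically distributed observations whose responses lie in a bounded separable semi-metric space. Estimates may be randomized and are judged by their excess Fréchet risk. We show that the minimax risk for the Fréchet mean is determined by an inequality between conditional and empirical Fréchet variances, up to universal factors in the risk and the sample size and an additive $O(1/n)$. Under a Hölder condition, the same inequality decides whether regression at a point in the support of the covariate has a distribution-free rate. When it does, a $k$-nearest neighbor estimate has such a rate.

No such rate exists for the unit ball of $L^2$ modulo time shifts or modulo elastic time warping. There, with no smoothness imposed on the curves, no sample size allows an estimate to guarantee less than twice the optimal risk, which a single curve already achieves. For shifts the minimax excess risk is exactly $1/4$ for every $n$.

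## 1. Introduction

Let $(\mathcal F,d)$ and $(\mathcal H,\rho)$ be semi-metric spaces, so that the triangle inequality holds but distinct points may be at distance zero. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathcal F\times\mathcal H$. The regression problem at $x$ is to find a point $y$ that nearly minimizes $E\{\rho^2(y,Y)\mid X=x\}$.

For Hilbert-valued responses, Lian [13] obtained rates for the $k$-nearest neighbor ($k$-NN) estimate that involve neither the dimension of $\mathcal H$ nor the smoothness of the response curves. He extended them to Banach spaces of type $p$ and remarked that semi-metric responses appear difficult. This case matters for functional data, because curves are commonly compared after registration, and registration turns the $L^2$ distance into a semi-metric [18].

Later work gives sufficient conditions. Rates for Fréchet regression hold under entropy and growth assumptions [14, 15], or under an upper curvature bound [16]. Consistency without rates holds in great generality [6, 11]. In deformation models the Fréchet mean can fail to recover the template [3], but that does not say whether the Fréchet mean itself can be estimated.

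We give a necessary and sufficient condition for a bounded separable response space to admit a distribution-free rate (Theorems 1 and 2). We then show that the two standard registration semi-metrics violate it, and we find their exact worst-case risk ratio (Theorem 3). The condition involves dependent responses, and Theorem 4 shows that this is essential.

The closest results to Theorem 1 are in learning theory. Shalev-Shwartz et al. [17] characterized learnability by the existence of a stable approximate risk minimizer, with a polynomial loss in the rates. Our condition is dual to the leave-one-out, or transductive, formulation that goes back to [10]. The general reduction from independent sampling to that formulation loses a factor $1/\varepsilon$ in the sample size at accuracy $\varepsilon$ [1]. Dughmi, Kalayci and York [8] removed this loss for binary classification and asked about other problems. The lower bound in Theorem 1 removes it, for expected excess risk, for every loss considered here.

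## 2. Estimation and rates of convergence

We allow a general loss $\ell$. The main case is $\ell=\rho^2$ on a bounded space.

**Assumption 1.** $\mathcal H$ is separable, and $\ell:\mathcal H\times\mathcal H\to[0,B]$ is uniformly continuous.

For a distribution $P$ on $\mathcal H$, define the risk, the Fréchet variance and the excess risk by
$$F_P(y)=\int\ell(y,z)\,dP(z),\qquad V(P)=\inf_yF_P(y),\qquad \mathcal E_P(y)=F_P(y)-V(P).$$
The infimum need not be attained. Without covariates, the minimax risk is
$$R_n=\inf_{\hat y}\sup_PE\,\mathcal E_P(\hat y),$$
where $\hat y$ ranges over possibly randomized estimates based on $n$ independent draws from $P$.

In the following examples $\mathcal H$ is the unit ball of real $L^2[0,1]$ and $\ell=\rho^2$.

**Example 1.** Let $\rho(f,f')=\|f-f'\|$. Then $\mathcal E_P(y)=\|y-EY\|^2$, and the sample mean has expected risk $(1+1/n)V(P)$.

**Example 2 (shifts).** Extend the curves periodically and let
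$$\rho(f,f')=\inf_\tau\|f-f'(\cdot-\tau)\|.$$

**Example 3 (elastic warping).** Let
$$\rho(f,f')=\inf_\gamma\big\|f-(f'\circ\gamma)\sqrt{\dot\gamma}\big\|,$$
where $\gamma$ ranges over increasing bijections of $[0,1]$ with $\gamma$ and $\gamma^{-1}$ absolutely continuous. This is the amplitude distance of [18], written for square-root velocity functions. The unit ball corresponds to absolutely continuous curves of total variation at most one.

For a random vector $Z=(Z_1,\dots,Z_n)$ in $\mathcal H^n$, put $P_Z=n^{-1}\sum_i\delta_{Z_i}$. Write $V(Z_i\mid Z_{-i})$ for the Fréchet variance of the conditional law of $Z_i$ given the other coordinates. Let $\kappa_n$ be the smallest number such that
$$\frac1n\sum_{i=1}^nE\,V(Z_i\mid Z_{-i})\le E\,V(P_Z)+\kappa_n\tag{2.1}$$
for every $Z$ taking finitely many values. The coordinates may be arbitrarily dependent.

The sequence $\kappa_n$ is nonincreasing. Indeed, $V$ is concave, so deleting a uniformly chosen coordinate cannot, on average, decrease the left side or increase $EV(P_Z)$.

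**Theorem 1.** *There is a universal integer $A$ such that, under Assumption 1, for every $n\ge1$,*
$$R_n\ge\tfrac14\kappa_{An}\qquad\text{and}\qquad R_{2n}\le\kappa_n+\frac{2B}{n+1}.$$
*In particular, $R_n\to0$ if and only if $\kappa_n\to0$. For $0<a\le1$, $R_n=O(n^{-a})$ if and only if $\kappa_n=O(n^{-a})$.*

For regression, fix $x$ and let a Markov kernel $P_{x'}$ give the law of $Y$ given $X=x'$. Write
$$\mathcal E_{x'}=\mathcal E_{P_{x'}},\qquad \phi(h)=P(d(x,X)\le h),\qquad \phi^{-1}(t)=\inf\{h:\phi(h)\ge t\}.$$

**Assumption 2.** $|\mathcal E_x(y)^{1/2}-\mathcal E_{x'}(y)^{1/2}|\le Md(x,x')^\alpha$ for all $x'$ and $y$, where $\alpha>0$.

In Example 1 this is exactly the Hölder condition of [13] on the regression function. For Lipschitz losses it holds whenever the 1-Wasserstein distance between $P_x$ and $P_{x'}$ is at most a constant times $d(x,x')^{2\alpha}$.

By a $k$-NN estimate we mean a possibly randomized function of the responses of the $k$ nearest neighbors of $x$. Ties are broken by independent uniform variables.

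**Theorem 2.** *Under Assumptions 1 and 2, for $2\le k<n/2$ there is a $k$-NN estimate with*
$$E\,\mathcal E_x(\hat m(x))\le4M^2[\phi^{-1}(2k/n)]^{2\alpha}+2\kappa_{\lfloor k/2\rfloor}+CB/k,$$
*where $C$ is universal. If $k/n\to0$ and $k/\log n\to\infty$, there is also a $k$-NN estimate with*
$$\mathcal E_x(\hat m(x))=O\Big([\phi^{-1}(2k/n)]^{2\alpha}+\kappa_{\lfloor k/(16\log n)\rfloor}+\sqrt{\log n/k}\Big)$$
*almost surely. Neither estimate depends on the distribution of $(X,Y)$.*

**Corollary 1.** *Let Assumption 1 hold. Fix $M$, $\alpha$ and a law of $X$ with $\phi(h)>0$ for all $h>0$. The minimax value of $E\,\mathcal E_x(\hat m(x))$ over the models satisfying Assumption 2 tends to zero if and only if $\kappa_n\to0$. If $\phi(h)\ge ch^\tau$ for small $h$, with $c,\tau>0$, it decays polynomially if and only if $\kappa_n$ does.*

**Remark 1.** In Example 1, predicting $Z_i$ by the mean of the other coordinates gives $\kappa_n\le\{n/(n-1)\}^2-1$. Theorem 2 then gives the familiar mean squared error of order $[\phi^{-1}(2k/n)]^{2\alpha}+1/k$.

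After registration, additional observations bring no worst-case gain in the risk ratio.

**Theorem 3.** *The following hold for every $n\ge1$.*

*(a) In Examples 2 and 3, $EF_P(Y_1)\le2V(P)$ for all $P$. For every estimate $\hat y$ based on $n$ observations and every $\varepsilon>0$, there is a finitely supported $P$ with $EF_P(\hat y)>(2-\varepsilon)V(P)$.*

*(b) In Example 2, $R_n=1/4$, and the estimate $Y_1/2$ is minimax.*

*(c) In Example 3, $1/17\le R_n\le1/4$.*

**Remark 2.** The lower bounds apply to every regression estimate, by taking $Y$ independent of $X$. Thus no method can guarantee a ratio below two, the value known from the single nearest neighbor rule [7]. The unfavorable distributions depend on $n$, so consistency for each fixed distribution is not contradicted.

For independent and identically distributed coordinates, (2.1) only bounds the bias of the empirical Fréchet variance. This weaker condition is not sufficient. Write $P_n$ for the empirical measure of $n$ draws from $P$.

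**Theorem 4.** *There is a countable metric space of diameter one such that, for $\ell=\rho^2$,*
$$\sup_PE|V(P_n)-V(P)|=O\big(\sqrt{\log n/n}\big),$$
*while $R_n\ge1/16$ for every $n$.*

## 3. Proofs

We extend $V$ to finite signed measures by the same formula, and it remains concave. The infimum can be taken over a countable dense set, which gives measurability. Put
$$b_N=\sup_P\{V(P)-EV(P_N)\}.$$
Our first lemma sharpens the converse lemma of [17] to a linear relation between the sample sizes.

**Lemma 1.** *If $N\ge8e^{32}n$, then $b_N\le2R_n$.*

*Proof.* Let $\xi_1,\dots,\xi_N$ be independent with law $P$, and define
$$\Phi(a)=V(P)-E\,V\Big(P+\sum_ja_j(\delta_{\xi_j}-P)\Big).$$
This function is convex and $\Phi(0)=0$. By the conditional Jensen inequality, as a function of $a_j$ alone it is minimized at zero. On $[0,\infty)^N$ it is therefore nonnegative and nondecreasing in each coordinate, and $\Phi(4a)\ge4\Phi(a)$.

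*Step 1: a Bayes bound.* Let $w$ be uniform on the probability simplex and independent of the $\xi_j$. Use $Q=\sum_jw_j\delta_{\xi_j}$ as a random response distribution. Then $EV(Q)=V(P)-E\Phi(w)$.

Sample from $Q$ by drawing $n$ indices from $w$, and let $K_j$ count the occurrences of $j$. Given the indices and the responses, $w$ is Dirichlet with parameters $K_j+1$, and the unseen $\xi_j$ are independent of $w$ with law $P$. The posterior mean of $Q$ is thus $P+\sum_ja_j(\delta_{\xi_j}-P)$, where
$$a_j=\frac{K_j+1}{N+n}I\{K_j\ge1\}\le\frac{2K_j}{N}.$$
Since $K$ is independent of the $\xi_j$, every estimate has Bayes risk at least $V(P)-E\Phi(2K/N)$. Hence
$$R_n\ge E\Phi(w)-E\Phi(2K/N).\tag{3.1}$$

*Step 2: rounding the weights.* The vector $K$ is uniform on the nonnegative integer vectors with sum $n$. Drawing further indices shows that these uniform laws increase stochastically with the sum.

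Put $K'_j=\lfloor Nw_j/8\rfloor$ and $T=\sum_jK'_j$. The subsets of the simplex on which $K'$ takes different values with the same sum are translates of each other. So, given $T$, the vector $K'$ is uniform on the nonnegative integer vectors with sum $T$. As $w\ge8K'/N$,
$$E\Phi(w)\ge4E\Phi(2K'/N)\ge4P(T\ge n)\,E\Phi(2K/N).$$

Write $w_j=\zeta_j/\sum_i\zeta_i$ with independent standard exponentials $\zeta_j$. By Markov's inequality, $\sum_i\zeta_i\le4N$ with probability at least $3/4$. The number of $j$ with $\zeta_j\ge32$ is binomial with mean at least $8n$. By Chebyshev's inequality it is at least $n$ with probability at least $3/4$. On both events $T\ge n$, so $P(T\ge n)\ge1/2$.

Now (3.1) and Jensen's inequality give
$$2R_n\ge E\Phi(w)\ge\Phi(1/N,\dots,1/N)=V(P)-EV(P_N).\qquad\square$$

*Proof of Theorem 1.* *Step 1: the lower bound.* Let $Z\in\mathcal H^{2N}$ take finitely many values. Draw $J_1,\dots,J_N$ independently and uniformly from $\{1,\dots,2N\}$, and apply an estimate $\hat y$ to $Z_J=(Z_{J_1},\dots,Z_{J_N})$. Given $Z$, this is a sample from $P_Z$. Complete $\{J_1,\dots,J_N\}$ uniformly at random to a set $I$ of size $N$.

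Each $i$ lies outside $I$ with probability $1/2$. In that case $\hat y$ depends only on $Z_{-i}$ and on variables independent of $Z$. Splitting the risk according to $I$ gives
$$EF_{P_Z}(\hat y)\ge\frac12\cdot\frac1{2N}\sum_iEV(Z_i\mid Z_{-i})+\frac12EV(P_{Z_I}).$$
By symmetry $E(P_{Z_J}\mid I,Z)=P_{Z_I}$, so
$$EV(P_{Z_I})\ge EV(P_{Z_J})\ge EV(P_Z)-b_N.$$
Subtracting $EV(P_Z)$ and taking the supremum over $Z$ yields $\kappa_{2N}\le2R_N+b_N$. Take $N=\lceil8e^{32}\rceil n$. Since $R_N\le R_n$, Lemma 1 gives $\kappa_{2N}\le4R_n$.

*Step 2: responses in a known finite set $S$.* Fix $\eta>0$. Choose a finite set $S'\subset\mathcal H$ whose loss vectors $(\ell(y,z))_{z\in S}$ are $\eta$-dense, in the maximum norm, among all such vectors. Consider the finite game in which nature chooses $z\in S^n$ and the statistician chooses maps $g_i:S^{n-1}\to S'$, with payoff
$$\frac1n\sum_i\ell(g_i(z_{-i}),z_i)-V(P_z).$$
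By (2.1), every mixed strategy of nature has a reply with payoff at most $\kappa_n+\eta$. The minimax theorem gives random maps $(g_i)$ whose expected payoff is at most $\kappa_n+\eta$ for every $z$.

Integrate against $P^n$, where $P$ is any law on $S$, and use $EV(P_n)\le V(P)$. It follows that applying $g_i$, with $i$ uniform, to $n-1$ observations gives expected excess risk at most $\kappa_n+\eta$.

*Step 3: the separable case.* We use the largest observed index, as in the countable case of the maximization problem of [2]. Let $y_1,y_2,\dots$ be dense in $\mathcal H$. By uniform continuity there is a measurable index $\iota(z)$ with
$$\sup_y|\ell(y,z)-\ell(y,y_{\iota(z)})|\le\eta.$$
Let $T$ be the largest index among the first $n$ responses. By exchangeability, a new response has index above $T$ with probability at most $1/(n+1)$.

Replace each later response $z$ by $y_{\min(\iota(z),T)}$, and apply Step 2 with $S=\{y_1,\dots,y_T\}$. Given $T$, the replacement changes the risk function uniformly by at most $\eta+BP\{z:\iota(z)>T\}$. It changes excess risks by at most twice this amount. Thus $R_{2n}\le\kappa_n+3\eta+2B/(n+1)$, and $\eta$ is arbitrary.

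The two equivalences follow because $R_n$ and $\kappa_n$ are monotone. $\square$

*Proof of Theorem 2.* Put $h=\phi^{-1}(2k/n)$. As in [13, Lemma 1], the number of covariates within distance $h$ of $x$ is binomial with mean at least $2k$. So the $(k+1)$-th neighbor is within distance $h$, except with probability at most $e^{-k/4}$.

Condition on the distance and tie-breaking variable of that neighbor. The $k$ nearer pairs, listed in their original order, are then independent and identically distributed. Their response law is $\bar P=\int P_{x'}\,d\nu(x')$, where $\nu$ is the conditional covariate law. Outside the exceptional event, $\nu$ is carried by the ball of radius $h$.

Assumption 2 then gives
$$\mathcal E_x(y)\le2\int\mathcal E_{x'}(y)\,d\nu+2M^2h^{2\alpha},\qquad \inf_y\int\mathcal E_{x'}(y)\,d\nu\le M^2h^{2\alpha},$$
the second bound by using near minimizers of $\mathcal E_x$. The integral differs from $F_{\bar P}(y)$ by a constant. Therefore
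$$\mathcal E_x(y)\le2\mathcal E_{\bar P}(y)+4M^2h^{2\alpha}.\tag{3.2}$$
Applying the estimate of Theorem 1 to the $k$ responses proves the first claim.

For the second, let $t=\lfloor k/(16\log n)\rfloor$. Apply that estimate independently to $\lceil3\log n\rceil$ disjoint groups of $2t$ responses. For large $n$ these groups use at most $k/2$ responses. By Markov's inequality, some candidate satisfies $\mathcal E_{\bar P}\le2(\kappa_t+3B/t)$, except with probability at most $2^{-3\log n}\le n^{-2}$.

Select the candidate with the smallest average loss on the remaining responses. By Hoeffding's inequality the selection adds $O(B\sqrt{\log n/k})$ to the excess risk, except with probability $O(n^{-2})$. The claim follows from (3.2) and the Borel–Cantelli lemma. $\square$

*Proof of Corollary 1.* For sufficiency, take $k=\lfloor\sqrt n\rfloor$ in Theorem 2. For necessity, note that models with $Y$ independent of $X$ satisfy Assumption 2. In them the covariates only supply randomization, so the minimax risk is at least $R_n\ge\kappa_{An}/4$. $\square$

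In Examples 2 and 3, $\rho(f,f')=\inf_{g\in\Gamma}\|f-gf'\|$ for a group $\Gamma$ of linear isometries. We shall construct $N=s^2$ curves such that any $s$ of them can be aligned well, but the whole family cannot. Let $\mathcal S$ be the collection of $s$-element subsets of $[N]=\{1,\dots,N\}$.

**Lemma 2.** *Let $\lambda,\mu\in(0,1)$. Suppose that for each large $s$ there are unit vectors $f_a$, $a\in[N]\cup\mathcal S$, such that, as $s\to\infty$,*
$$\min_{S\in\mathcal S,\ i\in S}\ \sup_{g\in\Gamma}\langle gf_i,f_S\rangle\ge\lambda-o(1),\qquad \sup_{g_1,\dots,g_N\in\Gamma}\Big\|\frac1N\sum_ig_if_i\Big\|^2\le\mu+o(1).$$
*Then for every $n$, every estimate $\hat y$ and every $\varepsilon>0$, some finitely supported $P$ satisfies*
$$V(P)\le1-\lambda^2+\varepsilon,\qquad EF_P(\hat y)\ge1-\mu-\varepsilon.$$

*Proof.* Let $P_S=s^{-1}\sum_{i\in S}\delta_{f_i}$. The point $\lambda f_S$ shows that $V(P_S)\le1-\lambda^2+o(1)$.

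The mean minimizes the average squared Hilbert distance. The second hypothesis therefore gives
$$\frac1N\sum_i\rho^2(y,f_i)\ge1-\mu-o(1)$$
uniformly in $y$. Draw $S$ uniformly from $\mathcal S$, and then draw $n$ sample indices and one test index from $S$. Given the sample indices, the test index is new with probability at least $1-n/s$, and it is then uniform on the rest of $[N]$. Since $\rho^2\le4$, the Bayes risk is at least
$$(1-n/s)\{1-\mu-o(1)-4n/N\}.$$
Let $s\to\infty$. $\square$

Both examples use one discrete construction. Fix $p\ge2$ and a nonnegative unit vector $\psi\in\ell^2(\mathbb Z)$ supported in $\{0,\dots,p-1\}$. We require its autocorrelation $r(t)=\sum_u\psi(u)\psi(u+t)$ to satisfy
$$r(t)\le\theta:=r(1)\qquad\text{for }t\ne0.$$
The constant vector on $p$ points qualifies, with $\theta=1-1/p$. So does $(1/2,1/\sqrt2,1/2)$, with $\theta=1/\sqrt2$.

Let $\Omega=\{(i,S):i\in S\in\mathcal S\}$. Denote the basis vectors of $\mathbb Z^\Omega$ by $1_{iS}$ and those of $\mathbb Z^{[N]\cup\mathcal S}$ by $e_a$. Define a linear map $\partial$ by $\partial1_{iS}=e_i-e_S$.

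Let $\omega$ be a homomorphism from $\mathbb Z^\Omega$ to an abelian group $G$, whose kernel contains no nonzero $v$ with $\|v\|_\infty\le2p$. For $a\in[N]\cup\mathcal S$ and $t\in G$, set
$$z_a(t)=\sum_{u\in\{0,\dots,p-1\}^\Omega}\Big(\prod_{o\in\Omega}\psi(u_o)\Big)\,\delta_{(t+\omega(u),\ e_a+\partial u)}.$$
This is a nonnegative unit vector in $\ell^2(G\times\mathbb Z^{[N]\cup\mathcal S})$.

**Lemma 3.** *Let $s\ge2$ and $\beta=2s^{-1/2}$.*

*(a) If $i\in S$, then $\langle z_i(t+\omega(1_{iS})),z_S(t)\rangle=\theta$.*

*(b) For any $t_1,\dots,t_N\in G$, we have $\langle z_i(t_i),z_j(t_j)\rangle\le\theta^4$ for all but at most $\beta N^2$ ordered pairs $(i,j)$.*

*Proof.* There is at most one $v$ with
$$\|v\|_\infty<p,\qquad\omega(v)=t-t',\qquad\partial v=e_a-e_b.$$
Expanding the inner product shows that $\langle z_a(t),z_b(t')\rangle=\prod_or(v_o)$ if this $v$ exists, and that the inner product is zero otherwise. Taking $v=1_{iS}$ proves (a).

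Join distinct $i,j\in[N]$ by an edge if their inner product exceeds $\theta^4$. The corresponding vector $v^{ij}$ then has at most three nonzero entries. For each $S$, its entries with second index $S$ sum to zero, so only one set $S=S_{ij}$ can occur. The remaining equations in $\partial v^{ij}=e_i-e_j$ force
$$v^{ij}=1_{iS_{ij}}-1_{jS_{ij}},\qquad i,j\in S_{ij}.$$

Suppose $j$ and $j'$ are common neighbors of distinct vertices $i$ and $i'$. The vector $v^{ij}+v^{ji'}-v^{ij'}-v^{j'i'}$ lies in the kernel of $\omega$ and has entries of size at most $4\le2p$. Hence it vanishes. Its entries with first index $i$ show that $S_{ij}=S_{ij'}$.

Thus two vertices have at most $s$ common neighbors, and the degrees satisfy $\sum_jd_j(d_j-1)\le N^2s$. By convexity the mean degree is at most $1+\sqrt{Ns}$. Including the diagonal, there are at most $N(2+\sqrt{Ns})\le\beta N^2$ exceptional pairs. $\square$

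*Proof of Theorem 3.* *Step 1: the upper bounds.* By separability and uniform continuity it suffices to treat countably supported $P$. Align each atom almost optimally with a near minimizer of $F_P$. For any $\eta>0$ this gives representatives $\tilde Y\in\Gamma Y$ with
$$\sigma^2:=E\|\tilde Y-E\tilde Y\|^2\le V(P)+\eta.$$
Consequently
$$EF_P(Y_1)\le E\|\tilde Y_1-\tilde Y_2\|^2=2\sigma^2,$$
$$EF_P(Y_1/2)\le E\|\tilde Y_1/2-\tilde Y_2\|^2=\sigma^2+\tfrac14E\|\tilde Y\|^2\le\sigma^2+\tfrac14.$$
Letting $\eta\to0$ proves all the upper bounds.

*Step 2: shifts.* Number the elements of $\Omega$ from $0$ to $|\Omega|-1$. Take
$$T=(2p+1)^{|\Omega|},\qquad G=\mathbb Z_T,\qquad \omega(v)=\sum_ov_o(2p+1)^o.$$
Successive reduction modulo $2p+1$ verifies the condition on the kernel.

Only finitely many second coordinates occur in the supports of the $z_a(0)$. Number them $1,\dots,D$, and choose a prime $Q>\max(2D,T)$. On $\mathbb Z_{TQ}\cong\mathbb Z_T\times\mathbb Z_Q$ define
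$$h_a(t,w)=\sqrt{2/Q}\,\sum_{l=1}^Dz_a(0)(t,l)\cos(2\pi lw/Q).$$
By orthogonality of the cosines, the translates of $h_a$ by $(t,w)$ and of $h_b$ by $(t',w')$ have inner product
$$\sum_l\langle z_a(t)(\cdot,l),z_b(t')(\cdot,l)\rangle\cos\{2\pi l(w-w')/Q\}.$$
The coefficients are nonnegative. So this is at most $\langle z_a(t),z_b(t')\rangle$, with equality when $w=w'$. By Lemma 3, any average of translates of $h_1,\dots,h_N$ has squared norm at most $\theta^4+\beta$. Also, for $i\in S$, some translate of $h_i$ has inner product $\theta$ with $h_S$.

Define the unit step functions $f_a(x)=\sqrt{TQ}\,h_a(\lfloor TQx\rfloor)$. For arbitrary real shifts $\tau_i$,
$$\Big\|\frac1N\sum_if_i(\cdot-\tau_i)\Big\|^2=\int_0^1\Big\|\frac1N\sum_ih_i(\cdot+\lfloor u-TQ\tau_i\rfloor)\Big\|^2du\le\theta^4+\beta.$$
Lemma 2 therefore applies with $\lambda=\theta$ and $\mu=\theta^4$. Taking $\theta=1/\sqrt2$ gives $R_n\ge\theta^2-\theta^4=1/4$, which proves (b). Taking $\theta=1-1/p$ with $p$ large makes $(1-\mu)/(1-\lambda^2)=1+\theta^2$ arbitrarily close to two. This proves (a) for shifts.

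*Step 3: curves for elastic warping.* Take $\psi$ constant on $p$ points, $G=\mathbb Z^\Omega$, and $\omega$ the identity. Call the $p^{|\Omega|}$ points in the support of $z_a(t)$ its labels. The inner product of two such vectors is the proportion of labels they share. Choose large integers $L$, then $W$, then an even $D$. Build $f_a$ in four stages.

1. Divide $[0,1]$ into equal blocks, indexed in lexicographic order by $t\in\{0,\dots,L-1\}^\Omega$.
2. Divide each block into $W$ equal periods, of length $w_0=1/(WL^{|\Omega|})$.
3. Divide each period of block $t$ into equal segments, one for each label of $z_a(t)$. The first coordinates of these labels represent each class of $\mathbb Z_p^\Omega$ once. Arrange the segments according to a fixed order of the classes.
4. Number all labels occurring in any of the curves by $1,2,\dots$. Divide a segment with label $l$ into $D^l$ equal cells, on which $f_a$ alternates between $1$ and $-1$.

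Oscillations at widely separated scales were used for common subsequences in [5]. Put $c=1/\sqrt2$.

Let $i\in S$. Match block $t$ of $f_S$ with block $t+1_{iS}$ of $f_i$ whenever the latter exists. This preserves order and covers a proportion $1-1/L$ of the blocks. Match their segments in order. By Lemma 3(a), a proportion $\theta$ of the matched segments have equal labels, and each of these contributes its length to the inner product.

When the labels differ, each coarse cell faces an even number of fine cells. Match it piecewise linearly with the half that have its sign. A linear match between intervals of lengths $u$ and $u'$ and equal sign contributes $\sqrt{uu'}$. So such a segment contributes $c$ times its length.

This matching is approximated by warps that cross the unmatched gaps almost horizontally and then almost vertically. By the Cauchy–Schwarz inequality, the gaps contribute arbitrarily little. Hence
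$$\sup_g\langle gf_i,f_S\rangle\ge(1-1/L)\{\theta+c(1-\theta)\}.\tag{3.3}$$

*Step 4: arbitrary warps.* Fix $\gamma_1,\dots,\gamma_N$, write $g_i$ for the corresponding isometries, and let $d\nu_i=\dot\gamma_i\,dx$. Cut $[0,1]$ at the preimages of all block boundaries under all the $\gamma_i$. This gives at most $NL^{|\Omega|}$ intervals. On one such interval $I$, each $\gamma_i$ stays in a single block $t_i$. Put
$$a_i^2=\nu_i(I)+w_0,\qquad K_{ij}=\langle z_i(t_i),z_j(t_j)\rangle.$$

Fix $i$ and $j$. Let $I_{ll'}$ be the part of $I$ where the warped curves $i$ and $j$ carry labels $l$ and $l'$. By Cauchy–Schwarz, its contribution to $\langle g_if_i,g_jf_j\rangle$ is at most $\{\nu_i(I_{ll'})\nu_j(I_{ll'})\}^{1/2}$.

This bound improves when $l<l'$. The set $I_{ll'}$ splits into at most $2WD^l$ intervals $J$, on each of which $f_i\circ\gamma_i$ is constant and $\gamma_j$ stays in one segment. The signs agree on a subset of $J$ of $\nu_j$-measure at most $\nu_j(J)/2+D^{-l'}$. The contribution of $I_{ll'}$ is therefore at most
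$$\big[\nu_i(I_{ll'})\{\nu_j(I_{ll'})/2+2W/D\}\big]^{1/2}\le c\{\nu_i(I_{ll'})\nu_j(I_{ll'})\}^{1/2}+\sqrt{2W/D}.$$
The case $l>l'$ is symmetric.

Another application of Cauchy–Schwarz gives $\sum_{l,l'}\{\nu_i(I_{ll'})\nu_j(I_{ll'})\}^{1/2}\le a_ia_j$. By periodicity, each label occupies length at most $p^{-|\Omega|}a_i^2$ in $\gamma_i(I)$. The two blocks share $p^{|\Omega|}K_{ij}$ labels, so the terms with $l=l'$ sum to at most $K_{ij}a_ia_j$. Thus $I$ contributes at most
$$\{c+(1-c)K_{ij}\}a_ia_j+O(D^{-1/2}),$$
where the implied constant does not depend on $D$ or on the warps.

Lemma 3(b) and Cauchy–Schwarz give
$$\sum_{i,j}K_{ij}a_ia_j\le(\theta^4+\sqrt\beta)\,N\sum_ia_i^2.$$
Moreover, the sum of $\sum_ia_i^2$ over all intervals $I$ is at most $N(1+N/W)$. It follows that
$$\Big\|\frac1N\sum_ig_if_i\Big\|^2\le\{c+(1-c)(\theta^4+\sqrt\beta)\}(1+N/W)+O(D^{-1/2}).\tag{3.4}$$

Choose $L$, $W$ and $D$ sufficiently large for each $s$. By (3.3) and (3.4), Lemma 2 applies with
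$$\lambda=\theta+c(1-\theta),\qquad\mu=c+(1-c)\theta^4.$$
For $p=5$ we get $\lambda^2-\mu>0.059>1/17$, which proves (c). Finally,
$$\frac{1-\mu}{1-\lambda^2}=\frac{(1+\theta)(1+\theta^2)}{1+\lambda}\to2\qquad(p\to\infty),$$
which completes the proof of (a). $\square$

*Proof of Theorem 4.* We use two published results.

The first is due to Januszkiewicz and Świątkowski [12], in the form used in [4] to separate two dimensions of multiclass learning. For every $n\ge2$ there are a finite group and subgroups $H_1,\dots,H_n$ with two properties. For every $i$, $\bigcap_{j\ne i}H_j\not\subset H_i$. And the graph on their left cosets, with two cosets adjacent when they intersect, has no induced four-cycle.

The second is that a graph on $t$ vertices with no induced four-cycle has $O(t^2)$ maximal cliques [9].

Take the disjoint union of these graphs over $n$. Let $\mathcal H$ consist of its vertices and one extra point, called a center, for each nonempty clique. Two distinct centers are at distance $1/2$, and so are a center and any vertex of its clique. All other pairs of distinct points are at distance one. This is a metric, since all nonzero distances lie in $[1/2,1]$.

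Let $Z_i=gH_i$, with $g$ uniform on the $n$-th group. The $Z_i$ form a clique, so $V(P_Z)\le1/4$. Given $Z_{-i}$, the coset $Z_i$ is uniform on at least two pairwise disjoint cosets. Every point of $\mathcal H$ is at distance one from all but at most one of them, so $V(Z_i\mid Z_{-i})\ge1/2$. Hence $\kappa_n\ge1/4$, and Theorem 1 gives $R_n\ge1/16$.

Next fix any $2n$ observations. Take as candidates the observations themselves, the centers of the maximal cliques in the graph induced by the observed vertices, and one arbitrary center. There are $O(n^2)$ candidates. For every $y$, some candidate has loss no greater than that of $y$ at every observation. Indeed, an unobserved vertex is dominated by any center, and an unobserved center is dominated by a candidate center whose clique contains its observed vertices.

Given the unordered sample, the first $n$ observations form a random half. Hoeffding's inequality for sampling without replacement, applied to the candidates, gives
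$$EV(P_{2n})-EV(P_n)=O\big(\sqrt{\log n/n}\big)$$
uniformly in $P$. On a countable space $P_n\to P$ in total variation, so $EV(P_n)\to V(P)$. Summing over $n,2n,4n,\dots$ gives $b_n=O(\sqrt{\log n/n})$. Finally, $EV(P_n)\le V(P)$, and the variance of $V(P_n)$ is at most $1/n$ by the Efron–Stein inequality. $\square$

## 4. Discussion

The difficulty raised in [13] is intrinsic. Passing from $L^2$ to its quotient by time shifts already removes every distribution-free rate, whatever estimate is used. Rate theorems for registered responses must therefore restrict the curves or their distribution. Confining the responses and the estimates to a totally bounded class is enough, by the uniform law of large numbers. Our unfavorable curves have a very large number of steps, and we have not determined the sharp dependence on the sampling resolution or on a smoothness bound.

The positive results also have limits. The estimate in Theorem 1 solves a large finite game and is not proposed for computation, and the constant $A$ has not been optimized. Theorem 1 identifies the rate without covariates, whereas Corollary 1 decides only whether a regression rate, or a polynomial one, exists. The optimal regression exponent for a given response space, and the extension to unbounded losses under moment conditions such as those in [13], are left open.

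## References

[1] Asilis, J., Devic, S., Dughmi, S., Sharan, V. and Teng, S.-H. (2024). Regularization and optimal multiclass learning. *Proc. COLT*.

[2] Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A. and Yehudayoff, A. (2019). Learnability can be undecidable. *Nature Mach. Intell.* **1** 44–48.

[3] Bigot, J. and Charlier, B. (2011). On the consistency of Fréchet means in deformable models for curve and image analysis. *Electron. J. Stat.* **5** 1054–1089.

[4] Brukhim, N., Carmon, D., Dinur, I., Moran, S. and Yehudayoff, A. (2022). A characterization of multiclass learnability. *Proc. FOCS*.

[5] Bukh, B. and Ma, J. (2014). Longest common subsequences in sets of words. *SIAM J. Discrete Math.* **28** 2042–2049.

[6] Cohen, D. T. and Kontorovich, A. (2022). Metric-valued regression. arXiv:2202.03045.

[7] Cover, T. M. (1968). Estimation by the nearest neighbor rule. *IEEE Trans. Inform. Theory* **14** 50–55.

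[8] Dughmi, S., Kalayci, Y. and York, G. (2025). Is transductive learning equivalent to PAC learning? *Proc. ALT*.

[9] Farber, M. (1989). On diameters and radii of bridged graphs. *Discrete Math.* **73** 249–260.

[10] Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.* **115** 248–292.

[11] Jaffe, A. Q. (2024). Fréchet means in infinite dimensions. arXiv:2410.17214.

[12] Januszkiewicz, T. and Świątkowski, J. (2003). Hyperbolic Coxeter groups of large dimension. *Comment. Math. Helv.* **78** 555–583.

[13] Lian, H. (2011). Convergence of functional k-nearest neighbor regression estimate with functional responses. *Electron. J. Stat.* **5** 31–40.

[14] Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* **47** 691–719.

[15] Schötz, C. (2022). Nonparametric regression in nonstandard spaces. *Electron. J. Stat.* **16** 4679–4741.

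[16] Schötz, C. (2026). Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501.

[17] Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* **11** 2635–2670.

[18] Srivastava, A., Wu, W., Kurtek, S., Klassen, E. and Marron, J. S. (2011). Registration of functional data using Fisher–Rao metric. arXiv:1103.3817.
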